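# Linearly Many Polyhedra Describe the Neighbors of the Origin for Four by Three and Five by Three Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's neighbors of the origin form a test set for the integer programs that share a coefficient matrix $A$. Shallcross showed that, for a rational four by three matrix of bit size $\phi$, they are the integer vectors in a union of $O(\phi^2)$ two-dimensional polyhedra.

This paper shows that 38 polygons and $O(\phi)$ line segments suffice, and that this order is best possible. More generally, fix $m$ and consider rational $m$ by three matrices whose rows are nonzero and positively span $\mathbf R^3$. The worst-case number of polyhedra needed, each of dimension at most two and with a bounded number of sides, is $\Theta(\phi)$ for $m=4,5$ and $\Theta(\phi^2)$ for $m\ge6$. General position is not assumed.

## 1 Introduction

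A feasible solution of an integer program can be proved optimal by showing that no step from a suitable list improves it. Such a list is most useful when it serves for every right-hand side. It may then be exponentially long even for two variables, so one looks for a short description of it.

Scarf [1981] obtains such a list from the $m$ by $n$ matrix $A$ of objective and constraint coefficients. An integer vector $h$ is a neighbor of the origin if the smallest body $\{x:Ax\le b\}$ containing $0$ and $h$ has no interior integer point. Scarf determined the neighbors for three by two and four by two matrices. In [Scarf 1985] he proved that the neighbors of a four by three matrix in general position lie on three consecutive lattice planes. Lovász [1989] proposed describing the neighbors, in fixed dimension, by polynomially many intersections of lattices with lower-dimensional polyhedra.

Shallcross [1992] gave such a description for four by three matrices. He located the neighbors on the boundaries of certain three-dimensional integer hulls. He then counted the facets of these hulls with the theorem of Cook, Hartmann, Kannan and McDiarmid [1992], obtaining $O(\phi^2)$ polyhedra. The exponent in that theorem is optimal for general polytopes [Bárány, Howe and Lovász 1992], so a better count must use more about neighbors. Barvinok and Woods [2003] later computed short rational generating functions for test sets of matrices of any fixed format. These are signed sums, and do not express the neighbors as a union of polyhedra.

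This paper finds the exact order of the number of polyhedra needed when $A$ has three columns and a fixed number of rows. For four rows it is linear in $\phi$, and all but 38 of the polyhedra can be segments (Theorem 8). For five rows it is still linear (Theorem 13). For six or more it is quadratic (Theorem 19). The lower bounds hold even if arbitrary convex sets and arbitrary translated lattices are allowed.

The upper bounds rest on two local facts. On any line, the neighbors with a given sign pattern form at most 20 intervals. The neighbors that can be moved several steps in two given lattice directions without changing sign pattern also have a description of bounded length. It remains to cover the neighbors economically by sets of these two kinds.

Several of the tools are borrowed. Grouping points by the binary orders of their slacks comes from Hayes and Larman [1983] and Cook et al. [1992]. Approximating the bodies $Ax\le b$ by a geometric sequence of shapes comes from Kannan, Lovász and Scarf [1990]. The use of algebraic units for a lower bound follows Bárány, Howe and Lovász [1992].

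## 2 Generalities

Throughout, $A$ is an $m$ by three matrix of rank three with nonzero rows $a^1,\dots,a^m$, and $\pi A=0$ for some positive vector $\pi$. Multiplying a row by a positive number does not affect the neighbors. We therefore take $A$ to be an integer matrix with entries at most $2^\phi$ in absolute value, where $\phi\ge1$. Clearing denominators changes the bit size by at most a constant factor. Implied constants depend only on $m$.

**Define:** A point $z$ *dominates* $h$ if
$$a^iz<\max\{0,a^ih\}\quad\text{for all } i. \tag{1}$$
The set $N$ of *neighbors* consists of the integer points that no integer point dominates.

This is Shallcross's definition. For $m\ge5$ it permits $N$ to be infinite, and our results include that case.

**Define:** A family of sets *describes* $S\subset\mathbf Z^3$ if $S$ is the set of integer points in its union. A *piece* is a polyhedron given by one nontrivial linear equation and at most four linear inequalities, all rational.

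Suppose a subset of a rational plane is given by a Boolean combination of $O(1)$ rational linear inequalities. Then $O(1)$ pieces describe its integer points. To see this, cut it into trapezoids and intervals by parallel lines through all crossing points, and tighten each strict inequality to a weak one with the same integer solutions.

A *sign cone* $C$ is the set of all $x$ for which $Ax$ has a prescribed pattern of positive, zero and negative entries. There are $O(1)$ nonempty sign cones. The closure $\bar C$ is pointed, and its extreme rays have primitive integer generators with entries at most $2^{O(\phi)}$ in absolute value. Let $I$ be the set of rows positive on $C$, and put
$$P=\{x:a^ix>0\ \ \forall i\in I\},\qquad Q=\{x:a^ix<0\ \ \forall i\notin I\}.$$
For $h\in C$,
$$z\text{ dominates }h\iff z\in Q\text{ and }h-z\in P. \tag{2}$$
The sets $P$ and $Q$ are convex cones satisfying
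$$P+\bar C\subset P,\qquad Q+\bar C\subset Q. \tag{3}$$
The next three statements use only (2) and (3). They therefore remain true when the roles of $(Q,z)$ and $(P,h-z)$ are exchanged.

**Proposition 1** *Let $z$ dominate $h\in C$. Let $\alpha,\beta\ge0$ and $\gamma>0$ have sum one. If $\alpha h+w$ and $\beta h-w$ lie in $\bar C$, then $z'=\gamma z+\alpha h+w$ dominates $h$.*

Proof: By (3), $z'=\gamma z+(\alpha h+w)\in Q$ and $h-z'=\gamma(h-z)+(\beta h-w)\in P$. $\square$

Given a nonzero integer row vector $d$, call $dx$ the *level* of $x$, and put
$$E_r=\operatorname{conv}\{z\in Q\cap\mathbf Z^3:dz=r\}+\operatorname{conv}\{y\in P\cap\mathbf Z^3:dy=-r\}.$$

**Lemma 2** *A nonzero integer point $h\in C$ of level zero is dominated by an integer point of level $r$ if and only if $h\in E_r$.*

Proof: Necessity follows from (2). Conversely, let $h\in E_r$. Then $h\in X+Y$, where $X$ and $Y$ are convex hulls of finite subsets of the two sets of integer points above. Maximize $t$ subject to
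$$p\in X,\qquad q\in Y,\qquad h-p-q=th.$$
The maximum is nonnegative. Since $p+q$ always lies in the plane $dx=0$, the feasible pairs $(p,q)$ are cut from $X\times Y$ by a single linear equation. Some optimal pair thus lies on a face of $X\times Y$ of dimension at most one. For this pair, $p$ is a vertex of $X$ or $q$ is a vertex of $Y$.

In the first case $p$ is an integer point, and it dominates $h$ because $h-p=q+th\in P$. In the second case $h-q=p+th$ is an integer point of $Q$, and it dominates $h$. $\square$

In a rational plane through the origin with lattice basis $u,v$, call $r$ the *height* of $au+rv$.

**Lemma 3** *Suppose $h\pm u\in C$, and $h$ is dominated by an integer point of this plane with positive height. Then $h$ is dominated by an integer point of this plane whose height is the least positive height of any integer point of $Q$ in the plane.*

Proof: Let $z$ dominate $h$ and have height $r$, and let $z'$ be an integer point of $Q$ with height strictly between $0$ and $r$. It is enough to find a dominating integer point of smaller positive height.

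If $z$ is not primitive, the primitive vector on its ray will do, by Proposition 1 with $\alpha=0$ and $w=0$. Otherwise $z$ and $z'$ are independent. Among the integer points of $\operatorname{conv}\{0,z,z'\}$ off the line $\mathbf Rz$, let $z''$ be nearest to that line. Then $z''\in Q$, and its height $r''$ satisfies $0<r''<r$. The triangle $0,z,z''$ has no integer points other than its vertices, so $z,z''$ is a lattice basis of the plane. Hence $z''=(r''/r)z\pm u/r$, and
$$h-z''=\frac{r''}{r}(h-z)+\frac{(r-r'')h\mp u}{r}\in P.\qquad\square$$

**Lemma 4** *For every sign cone $C$ and every line $\ell$, the set $N\cap C\cap\ell$ is described by at most 20 intervals of $\ell$.*

Proof: We may assume that $\ell$ contains two integer points. If $0\in\ell$, one interval suffices, since a point dominating $h$ dominates $th$ for $t\ge1$. Otherwise choose unimodular coordinates in which $\ell=\{(k,0,t):t\in\mathbf R\}$ with $k\ge1$. Put $u=(0,0,1)$, and let the level be the second coordinate.

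Set aside the integer points $h\in C\cap\ell$ for which $h+6u$ or $h-6u$ is outside $C$. There are at most twelve. We claim that there are at most three positive levels, depending only on $C$ and $\ell$, such that any remaining $h$ dominated from a positive level is dominated from one of them. The same then holds for negative levels. Together with level zero this makes seven levels. By Lemma 2 each level removes one interval, leaving at most eight, and the lemma follows.

To prove the claim, let the integer point $z=(a,r,z_3)$ dominate $h$, with $r>0$ as small as possible. There are no numbers $\alpha,\beta,\gamma$ with
$$\alpha,\beta\ge\tfrac1{12},\quad\gamma>0,\quad\alpha+\beta+\gamma=1,\quad \gamma(a,r)+\alpha(k,0)\in\mathbf Z^2. \tag{4}$$
Indeed, $\gamma z+\alpha h+\theta u$ would then be an integer point for some $|\theta|\le\frac12$. It would dominate $h$ by Proposition 1, and its level $\gamma r$ would be smaller.

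Suppose $k\ge2$ and $r\ge3$. With $\gamma=1/r$, the inequalities in (4) allow $\alpha$ to range over an interval of length $\frac56-\frac1r\ge\frac12$. So (4) has a solution. Thus for $k\ge2$ the levels 1 and 2 suffice.

Now suppose $k=1$ and $r\ge2$. Choose $b\in\{0,\dots,r-1\}$ with $r\mid a+b$, and put $c=r-1-b$. If $1\le b\le c$, let $j=\lfloor r/(2b+1)\rfloor\ge1$ and take $\gamma=j/r$, $\alpha=jb/r$. Then
$$\alpha\ge\frac{b}{2(2b+1)}\ge\frac16,\qquad \beta=1-\frac{j(b+1)}r\ge\frac b{2b+1}\ge\frac13,$$
and (4) holds. If $1\le c<b$, let $j=\lfloor r/(2c+1)\rfloor$ and take $\gamma=j/r$, $\beta=jc/r$. The same estimates hold with $\alpha$ and $\beta$ exchanged, and $\gamma a+\alpha=1+j(a+b-r)/r$ is an integer. So again (4) holds. We conclude that $b=0$ or $c=0$.

If $b=0$, then $(a,r)=r(s,1)$ for an integer $s$. By Lemma 3, $r$ is the least positive level of an integer point of $Q$ in the plane spanned by $u$ and $(s,1,0)$. Thus $s$ determines $r$. Write $L_s=\{(s,1,t):t\in\mathbf R\}$. This line meets $Q$ at $z/r$. The line $L_{s-1}$ misses $Q$: if $y\in Q\cap L_{s-1}$, then some $y+h+\theta u$ with $|\theta|\le\frac12$ would be an integer point of $Q\cap L_s$, forcing $r=1$. Since $Q+h\subset Q$, it follows that $s$ is the least integer for which $L_s$ meets $Q$. Hence $s$, and with it $r$, is independent of $h$.

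If $c=0$, the first two coordinates of $h-z$ are $r(s,-1)$ for an integer $s$. The same argument, applied to $P$ and $h-z$, allows one further value of $r$. Together with $r=1$ this gives three levels. $\square$

**Define:** For independent integer vectors $u,v$, let
$$C[u,v]=\{x:x\pm6u\in C,\ x\pm6v\in C\}.$$
This set is a *core* if $u,v$ is a basis of the integer points in the plane they span. The core is said to be *parallel* to that plane.

The triangle $\operatorname{conv}\{0,u,v\}$ always contains such a basis $u',v'$, and $C[u,v]\subset C[u',v']$ by convexity. When covering a set by cores, we may therefore use any independent pair.

Let $h$ lie in a core $C[u,v]$, and let $d$ be a primitive integer row vector with $du=dv=0$. Any real point of integer level can be made integer by adding some $w=\xi u+\eta v$ with $|\xi|,|\eta|\le\frac12$. Such a *rounding vector* satisfies
$$\alpha h\pm w\in C\quad\text{for all }\alpha\ge\tfrac16. \tag{5}$$

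**Proposition 5** *Given a norm on $\mathbf R^n$, $n\in\{2,3\}$, let $u$ be a shortest nonzero integer vector and $v$ a shortest integer vector independent of $u$. The integer points of any ball of radius $48\|v\|$ lie on at most $97^n$ lines parallel to $u$.*

Proof: Choose one integer point of the ball on each such line. The open balls of radius $\|v\|/2$ about these points are disjoint and lie in a ball of radius $97\|v\|/2$. Compare volumes. $\square$

It will be important that the next bound does not involve $\phi$.

**Lemma 6** *Let $d,d'$ be independent integer row vectors, $k$ an integer, and $W\ge2$. The integer points of*
$$X=\{x\in C:dx=k,\ |d'x|\le W\}$$
*are covered by $O(\log W)$ lines in the plane $dx=k$ and $O(\log W)$ cores parallel to it.*

Proof: Assume that $X$ is two-dimensional and contains an integer point. Choose affine lattice coordinates $(x_1,x_2)$ on the plane so that $d'x$ depends only on $x_1$. On $X$, the coordinate $x_1$ then ranges over an interval of length at most $2W$.

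Put into the cover the boundary lines of $X$ and the vertical lines through its vertices. What remains consists of $O(1)$ trapezoids
$$p<x_1<q,\qquad f(x_1)<x_2<g(x_1).$$
Here $f$ and $g$ are affine, except that one of them may be infinite. They are not both infinite, because $\bar C$ is pointed.

For an integer point $x$ of a trapezoid, let $\tau\le W$ be the horizontal distance to the nearer vertical side. Let $\sigma$ be the vertical distance to the nearer of the other two sides. By symmetry we need only treat the points with $\tau=x_1-p$ and $\sigma=x_2-f(x_1)$. Let $\kappa$ be the slope of $f$, and write $\tilde w=w_2-\kappa w_1$. Then
$$|w_1|\le\tau/4,\quad|\tilde w|\le\sigma/4\quad\Longrightarrow\quad x+w\in X. \tag{6}$$
Only the upper side needs checking, and only when $g$ is finite. The affine function $g-f$ is positive on $(x_1-\tau,x_1+\tau)$ and is at least $2\sigma$ at $x_1$. At $x_1+w_1$ it is therefore at least $3\sigma/2$, which exceeds $\sigma+\tilde w$.

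The points with $\tau<24$ lie on at most 24 vertical lines. The points with $\sigma<1/(2W)$ lie in a parallelogram of area $\frac12$, so they are collinear. By (6), the points with $\tau,\sigma\ge24$ lie in the core given by $(0,1)$ and $(1,\lfloor\kappa\rfloor)$.

The other points have $1<\tau/\sigma\le2W^2$. Divide them into $O(\log W)$ classes by the condition $2^{j-1}<\tau/\sigma\le2^j$. For class $j$, take $u,v$ as in Proposition 5 for the norm
$$\|w\|=\max\{|w_1|,2^j|\tilde w|\}.$$
By (6), $\|w\|\le\tau/4$ implies $x+w\in X$. So if $\tau\ge24\|v\|$, then $x\in C[u,v]$. Otherwise
$$\|x-(p,f(p))\|=\max\{\tau,2^j\sigma\}<2\tau<48\|v\|,$$
and Proposition 5 places $x$ on one of $O(1)$ lines. $\square$

The *width* $\omega(B,d)$ of a convex body $B$ is the maximum of $d(x-y)$ over $x,y\in B$. We use the following form of the flatness theorem.

**Theorem 7** (Averkov, Codenotti, Macchia and Santos [2021]) *If a three-dimensional convex body $B$ has no interior integer point, then $\omega(B,d)<3.972$ for some nonzero integer $d$.*

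Write $B(b)=\{x:Ax\le b\}$, and let $e^i$ be the $i$th unit vector of $\mathbf R^m$. Put $B_h=B((Ah)^+)$, where the positive part is taken in each coordinate. This polytope contains $0$ and $h$, so $|dh|\le\omega(B_h,d)$. If $h$ is a neighbor in a three-dimensional sign cone, then $h/2$ is interior to $B_h$, and Theorem 7 applies to $B_h$.

## 3 The four by three case

In this section $m=4$. Every full-dimensional body $B(b)$ is then a translate of a positive multiple of the simplex $T=B(e^1)$. Let the nonzero integer vector $d$ minimize $\omega(T,d)$, with value $\omega_1$. Let $d'$ minimize the width among integer vectors independent of $d$, with value $\omega_2$. The vertices of $T$ have bit size $O(\phi)$, so $\log(\omega_2/\omega_1)=O(\phi)$. We count a single point as a segment.

**Theorem 8** *If $A$ is four by three, then $N$ is described by at most 38 convex polygons, each with at most eight sides, together with*
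$$O(1+\log(\omega_2/\omega_1))=O(\phi)$$
*line segments. Conversely, for every large $\phi$ there is such a matrix for which any expression of $N$ as a union of sets $X\cap\Lambda$, with $X$ convex and $\Lambda$ a translated lattice, has $\Omega(\phi)$ terms.*

We start from Shallcross's characterization, which is Proposition 1, Lemma 3 and Theorem 4 in the 1989 version of his paper.

**Theorem 9** (Shallcross) *Let $A$ be four by three. Then $N=-N$, and the following hold.*

*(a) Let $C_i=\{x:a^ix\ge0,\ a^jx\le0\ \forall j\ne i\}$, and let $\alpha_i$ be the minimum of $a^ix$ over the integer points interior to $C_i$. The neighbors in $C_i$ are its integer points with $a^ix\le\alpha_i$.*

*(b) Let $K$ be a sign cone with two positive and two negative rows, and let $KI=\operatorname{conv}(K\cap\mathbf Z^3)$. There are numbers $\beta_1,\dots,\beta_4$, each the value of an explicit integer program in three variables, such that the neighbors in $K$ are the integer points on the boundary of $KI$ with $|a^ix|\le\beta_i$ for all $i$.*

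The tetrahedron $\{x\in C_i:a^ix\le\alpha_i\}$ has no interior integer point. Its four facets therefore describe $N\cap C_i$, and 32 triangles describe the neighbors in the eight cones $\pm C_i$. Every other point lies in one of the six cones $K$. The first of the following three lemmas thus completes the upper bound. The other two give the lower bound.

**Lemma 10** *For each such cone $K$, the set $N\cap K$ is described by at most one polygon, with at most eight sides, and $O(1+\log(\omega_2/\omega_1))$ segments.*

Proof: Let $h\in N\cap K$, and let $B_h$ be a translate of $\lambda T$. Theorem 7 gives $\lambda\omega_1<4$, so
$$|dh|\le3,\qquad|d'h|\le W:=4\omega_2/\omega_1.$$
Consider one of the seven planes $\Pi=\{x:dx=k\}$, $|k|\le3$, and assume that it contains an integer point of $K$.

Suppose first that $\Pi$ contains an interior point $y$ of $KI$. If an integer point $h\in\Pi$ lies in a core $K[u,v]$ parallel to $\Pi$, then $h\pm u$ and $h\pm v$ lie in $KI\cap\Pi$. Either $h=y$, or the segment from $y$ to $h$ extends beyond $h$ within $KI$. So $h$ is interior to $KI$, and by Theorem 9 it is not a neighbor. The neighbors in $K\cap\Pi$ therefore lie on the $O(\log W)$ lines of Lemma 6. By Lemma 4 they are described by $O(\log W)$ intervals. These may be taken bounded, since $N\cap K$ is finite.

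Suppose instead that $\Pi$ misses the interior of $KI$. Then every integer point of $K\cap\Pi$ is on the boundary of $KI$. By Theorem 9, the neighbors in $K\cap\Pi$ are described by the polygon
$$\{x\in K\cap\Pi:1\le|a^ix|\le\beta_i\ \ \forall i\}.$$
In this case $k$ is the maximum or the minimum of $dx$ on $KI$. But $KI$ contains all positive integer multiples of some point with $dx\ne0$, so at most one of these extremes exists. Hence at most one plane is of this kind. $\square$

The next lemma holds for any number of rows.

**Lemma 11** *Let $S\subset N$, and suppose that no midpoint of two distinct members of $S$ lies in $N$. Then any expression of $N$ as a union of sets $X\cap\Lambda$, with $X$ convex and $\Lambda$ a translated lattice, has at least $|S|/8$ terms.*

Proof: Among nine points of $\Lambda$, two have lattice coordinates of the same parities, and their midpoint lies in $\Lambda$. If both lie in $X$, their midpoint lies in $X\cap\Lambda\subset N$. So no term contains nine members of $S$. $\square$

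**Lemma 12** *For every large $\phi$, some four by three matrix has such a set $S$ with $|S|=\Omega(\phi)$.*

Proof: Let $q_0=0$, $q_1=1$ and $q_{j+1}=3q_j-q_{j-1}$. Then $q_{j+1}>2q_j$ and $q_j\le3^j$. Take $n=\lfloor\phi/2\rfloor$ and
$$A=\begin{pmatrix}0&1&q_n\\0&-1&q_n\\q_n&q_{n-1}&-q_n\\-q_n&-q_{n-1}&-q_n\end{pmatrix}.$$
This matrix has rank three, and its rows sum to zero. Put $h^0=(1,0,0)$, $h^1=(0,1,0)$ and $h^{j+1}=3h^j-h^{j-1}$. Consecutive vectors form a lattice basis of the plane $x_3=0$, and
$$Ah^j=(q_j,-q_j,q_{n-j},-q_{n-j})\qquad(0\le j\le n).$$
On that plane the forms $a^1,a^3$ have determinant $-q_n$. Evaluating them on $h^j,h^{j+1}$ gives
$$q_n=q_{j+1}q_{n-j}-q_jq_{n-j-1}\ge q_jq_{n-j}\qquad(0\le j<n).$$

Suppose an integer point $z$ dominates $h^j$, where $0<j<n$. Adding the inequalities (1) in pairs gives $-q_{n-j}<2q_nz_3<q_j$, so $z_3=0$. Then $0<a^1z<q_j$ and $0<a^3z<q_{n-j}$. The number $q_j\,a^3z-q_{n-j}\,a^1z$ is a multiple of $q_n$ with absolute value less than $q_jq_{n-j}$, so it is zero. Thus $z=th^j$ with $0<t<1$, which is impossible because $h^j$ is primitive. Hence $h^j\in N$.

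If $0<i$ and $i+2\le j<n$, then $0<q_{i+1}<q_j/2$ and $0<q_{n-i-1}<q_{n-i}/2$. So $h^{i+1}$ dominates $(h^i+h^j)/2$. We may take $S=\{h^j:0<j<n,\ j\text{ odd}\}$. $\square$

This proves Theorem 8. The polygons in it cannot be dispensed with. For the rows $(1,0,0)$, $(0,1,0)$, $(0,0,M)$, $(-1,-1,-M)$, every integer point $(-s,-t,0)$ with $s,t\ge0$ and $s+t\le M$ is a neighbor. Covering these points takes more than $M/2$ segments.

## 4 The five by three case

With five rows, Theorem 9 is no longer available, and the bodies $B_h$ no longer have a single shape. The linear bound nevertheless persists.

**Theorem 13** *If $A$ is five by three, then $N$ is described by $O(\phi)$ pieces. The lower bound of Theorem 8 also holds for five by three matrices.*

The lower bound follows by repeating a row, which does not change $N$. The upper bound takes four lemmas, of which the first three hold for every fixed $m$.

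**Lemma 14** *If $C$ is a three-dimensional sign cone, the neighbors in a core $C[u,v]$ are described by $O(1)$ pieces.*

Proof: Here $C=P\cap Q$. Since $\pi A=0$, both signs occur on $C$, so neither $P$ nor $Q$ contains $0$. Measure levels by a primitive $d$ with $du=dv=0$, and let $h$ be an integer point of the core.

If $dh\ne\pm1$, there is an $\alpha\in[\frac13,\frac12]$ for which $\alpha h$ has integer level. Round it to an integer point $z=\alpha h+w$. By (5), both $z$ and $h-z$ lie in $C$, so $h$ is dominated. After changing the sign of $d$ if necessary, it remains to treat $dh=1$.

Suppose an integer point $z$ of level $r\notin\{0,1\}$ dominates $h$. Put
$$\gamma=\frac1{|2r-1|},\qquad\alpha=\beta=\frac{1-\gamma}2\ge\frac13.$$
Then $\gamma z+\alpha h$ has level 0 or 1. By (5) and Proposition 1, it can be rounded to an integer point dominating $h$. So only levels 0 and 1 matter.

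Consider level 0. If $u$ or $-u$ lies in $Q$, it dominates the whole core, and we are done. Otherwise every point $au+rv$ of $Q$ has nonzero height $r$. Let $Z$ be the set of integer points of $Q$ in this plane with the least positive height; take $Z$ empty if there is no positive height. By Lemma 3, $h$ is dominated from positive height if and only if $h\in P+Z$. We claim that this is equivalent to
$$h\in P+\operatorname{conv}Z. \tag{7}$$

This is clear if $|Z|\le1$. Otherwise $Z$ consists of consecutive integer points of a line, and contains some $z$ and $z+u$. The triangle $0,z,z+u$ has no integer points besides its vertices, by the minimality of their height. That height is therefore one. Now let $p\in\operatorname{conv}Z$ satisfy $h-p\in P$. The set
$$\{y\in v+\mathbf Ru:h-y\in P\}$$
is an interval containing $p$. It also contains the integer point $v$, because $h-v\in C$. Rounding $p$ toward $v$ gives a point of $Z$ in this interval, which proves the claim.

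Negative heights are treated by replacing $v$ with $-v$. Level 1 is treated by exchanging $(Q,z)$ with $(P,h-z)$. Thus the dominated integer points of the core with $dh=1$ are those in at most four sets of the type (7). Each such set is given by $O(1)$ rational linear inequalities, as is the core. The remaining integer points in this plane are therefore described by $O(1)$ pieces. $\square$

For points on which a row of $A$ vanishes, we need the planar case of a known bound.

**Theorem 15** (Cook, Hartmann, Kannan and McDiarmid [1992]) *If a polyhedron in $\mathbf R^2$ is given by $k$ rational inequalities, each of bit size at most $\psi$, then the convex hull of its integer points has $O(k^2\psi)$ vertices.*

**Lemma 16** *If the sign cone $C$ has dimension at most two, then $N\cap C$ is described by $O(\phi)$ pieces.*

Proof: Lemma 4 handles dimensions zero and one. So let $C=\{\mu g+\mu'g':\mu,\mu'>0\}$, with $g,g'$ primitive. Let $d$ be primitive with $dg=dg'=0$. Some row of $A$ vanishes on $C$ and is thus a multiple of $d$. We may therefore choose the sign of $d$ so that all points of $Q$ have positive level.

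The points with $\mu,\mu'>6$ lie in $C[g,g']$. For those with $\mu'\le6$, choose a row with $a^ig=0$ and $a^ig'\ne0$. These points satisfy $|a^ix|\le6|a^ig'|\le2^{O(\phi)}$, so Lemma 6 applies with $d'=a^i$. The case $\mu\le6$ is the same. Thus $O(\phi)$ lines and cores cover $C\cap\mathbf Z^3$. Lemma 4 takes care of the lines.

Let $D$ be the union of the cores. In the coordinates $(\mu,\mu')$, each core is a translate of the open positive quadrant. Hence $D=\{\mu'>F(\mu)\}$, where $F$ is a step function with $O(\phi)$ steps, which may take the value $+\infty$.

Suppose $h\in D$ is dominated by an integer point $z$ of level $r\ge2$. Put $\gamma=1/r$ and $\alpha=\beta=(1-\gamma)/2\ge\frac14$. By (5) and Proposition 1, $\gamma z+\alpha h$ can be rounded to a dominating integer point of level one. By Lemma 2, the neighbors in $D$ are therefore the integer points of $D\setminus E_1$.

The set $E_1$ is the sum of two integer hulls in parallel planes. In lattice coordinates, each comes from $O(1)$ inequalities of size $O(\phi)$. By Theorem 15, $E_1$ is empty or a polyhedron with $O(\phi)$ edges. It is closed under adding nonnegative multiples of $g'$. So $E_1=\{\mu'\ge G(\mu)\}$, where $G$ is affine or infinite on each of $O(\phi)$ intervals. Cut the region $F(\mu)<\mu'<G(\mu)$ at the breakpoints of $F$ and $G$. This gives $O(\phi)$ pieces. $\square$

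**Lemma 17** *There is an $R=2^{O(\phi)}$ such that, in each three-dimensional sign cone $C$, the integer points with $\|h\|_\infty>R$ are covered by $O(\phi)$ lines and cores.*

Proof: Write $h$ as a nonnegative combination of three primitive generators of extreme rays of $\bar C$. The sign pattern of such a combination depends only on which coefficients are positive. So if the coefficients of two generators $g,g'$ exceed 6, then $h\in C[g,g']$. This accounts for $O(1)$ cores.

Otherwise $h=\mu g+y$, where $y$ is a combination of two generators with coefficients in $[0,6]$. There are $O(1)$ choices of $g$; fix one. Choose an integer row vector $d$ of size $O(\phi)$ with $dg=1$. Choose an integer $M=2^{O(\phi)}$ with $M\ge|dy|+7$ for all such $y$. For a suitable $R=2^{O(\phi)}$, the condition $\|h\|_\infty>R$ forces $\mu\ge2M$, and hence $dh\ge M$. The integer point
$$h'=h-(dh-M)g=(M-dy)g+y$$
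then satisfies $dh'=M$, $h'\pm6g\in C$ and $\|h'\|_\infty\le2^{O(\phi)}$.

Apply Lemma 6, taking for $d'$ a coordinate function independent of $d$. It covers all the points $h'$ by $O(\phi)$ cores and lines, the lines lying in the plane $dx=M$. A core containing $h'$ also contains $h$, because $C+g\subset C$.

Now consider one of the lines, with primitive direction $v$ if it has more than one integer point. All but at most twelve of the points $h'$ on it satisfy $h'\pm6v\in C$. For these, $h'$ and $h$ lie in $C[g,v]$. For each exceptional $h'$, add the line $h'+\mathbf Rg$, which contains the corresponding points $h$. $\square$

**Lemma 18** *If $m=5$ and $C$ is a three-dimensional sign cone, the neighbors in $C$ with $\|h\|_\infty\le R$ are covered by $O(\phi)$ lines and cores.*

Proof: The images of $e^1,\dots,e^5$ span the plane $\mathbf R^5/A\mathbf R^3$, and $\pi$ is positive on each of them. They therefore generate a pointed two-dimensional cone, whose extreme rays are the images of some $e^p$ and $e^q$. For each neighbor $h$ under consideration we can write
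$$(Ah)^+=Ax+\beta e^p+\gamma e^q,\qquad\beta,\gamma\ge0.$$
Then $B_h$ is a translate of $B(\beta e^p+\gamma e^q)$. By Cramer's rule, each of $\beta,\gamma$ is zero or lies between $2^{-O(\phi)}$ and $2^{O(\phi)}$.

The bodies $B_h$ with $\gamma=0$ are all homothetic. By Theorem 7, the corresponding neighbors lie on seven parallel planes. Lemma 6, with a coordinate function as $d'$ and $W=R$, covers them by $O(\phi)$ lines and cores. The case $\beta=0$ is the same.

Say that any other $h$ has *shape* $s$ if $2^s\le\gamma/\beta<2^{s+1}$. All shapes lie in an interval $J$ of $O(\phi)$ integers. Put $T_s=B(e^p+2^se^q)$. Then
$$T_s\subset T_{s+1}\subset2T_s, \tag{8}$$
and for $h$ of shape $s$,
$$\beta T_s\subset B(\beta e^p+\gamma e^q)\subset2\beta T_s. \tag{9}$$
We may assume that some such $h$ exists, so that all $T_s$ are three-dimensional. Let $d_s$ be a primitive integer vector minimizing the width of $T_s$.

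Using (8) and the minimality of $d_t$, we have for all $s,t$
$$\omega(T_s,d_t)\le2^{|s-t|}\,\omega(T_s,d_s).$$
If $h$ has shape $s$, then (9) and Theorem 7 give $\beta\,\omega(T_s,d_s)<4$. Therefore
$$|d_th|\le2\beta\,\omega(T_s,d_t)<2^{|s-t|+3}\quad\text{for every }t. \tag{10}$$

Divide $J$ into maximal runs of consecutive indices on which $d_s$ is constant up to sign. Consider a run of length $L$, with common direction $d$. By (10), the neighbors whose shapes belong to this run lie on the fifteen planes $dx=k$, $|k|\le7$.

If the run is all of $J$, apply Lemma 6 with $W=R$ as before. Otherwise there is an index $t\in J$ adjacent to the run, and $d_t$ is independent of $d$. By (10), these neighbors satisfy $|d_th|\le2^{L+3}$. Lemma 6 with $d'=d_t$ covers them by $O(L)$ lines and cores. The lengths of the runs sum to $|J|=O(\phi)$, which gives the result. $\square$

Lemmas 17 and 18 cover the neighbors in the three-dimensional sign cones by $O(\phi)$ lines and cores. Each contributes $O(1)$ pieces, by Lemmas 4 and 14. Lemma 16 handles the other sign cones, and Theorem 13 follows.

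## 5 The case of six or more rows

The linear bound goes no further.

**Theorem 19** *Fix $m\ge6$. If $A$ is $m$ by three, then $N$ is described by $O(\phi^2)$ pieces. Conversely, for every large $\phi$ there is such a matrix for which any expression of $N$ as a union of sets $X\cap\Lambda$, with $X$ convex and $\Lambda$ a translated lattice, has $\Omega(\phi^2)$ terms.*

In view of Lemmas 4, 14, 16 and 17, the upper bound follows from the next lemma.

**Lemma 20** *In a three-dimensional sign cone $C$, the integer points with $\|h\|_\infty\le R$ are covered by $O(\phi^2)$ lines and cores.*

Proof: For such a point put $s_i=|a^ih|$, so that $1\le s_i\le2^{O(\phi)}$. Choose a triple $J$ of rows maximizing the absolute determinant of the vectors $a^i/s_i$. By Cramer's rule, every $a^l/s_l$ is a combination of these three with coefficients in $[-1,1]$. Let $k_i=\lfloor\log_2s_i\rfloor$, and define
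$$\|w\|=\max_{i\in J}2^{-k_i}|a^iw|.$$
Then $\|h\|<2$. If $\|w\|\le\frac14$, then $|a^lw|\le\frac34s_l$ for all $l$, so $h\pm w\in C$.

Take $u,v$ as in Proposition 5. If $\|v\|\le\frac1{24}$, then $h\in C[u,v]$. Otherwise $\|h\|<48\|v\|$, and $h$ lies on one of $O(1)$ lines. The core and the lines can be chosen to depend only on the norm up to a scalar factor. That is determined by $J$ and two differences of the $k_i$, for which there are $O(\phi^2)$ possibilities. $\square$

The lower bound follows from Lemma 11 and the next lemma, repeating a row when $m>6$.

**Lemma 21** *For every large $\phi$, some six by three matrix has a set of $\Omega(\phi^2)$ neighbors, no two of which have a neighbor as their midpoint.*

Proof: Fix a totally real cubic field, and identify its ring of integers with $\mathbf Z^3$. Its embeddings give independent real linear forms $\sigma_1,\sigma_2,\sigma_3$. The norm $\operatorname{Nm}x=\prod_i\sigma_ix$ is a nonzero integer at every nonzero integer point. Let $A^*$ be the real matrix with rows $\pm\sigma_i$. For this matrix, $z$ dominates a totally positive $h$ exactly when
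$$0<\sigma_iz<\sigma_ih\qquad(i=1,2,3).$$
A totally positive unit is therefore a neighbor, since a dominating point would have norm strictly between 0 and 1.

By Dirichlet's unit theorem, the logarithms of the totally positive units form a lattice in the plane of coordinate sum zero. Hence there is a constant $c$ with the following property. If $h$ is totally positive and $\operatorname{Nm}h>c$, then some totally positive unit $\varepsilon$ has $\sigma_i(\varepsilon h)>1$ for all $i$. In that case $\varepsilon^{-1}$ dominates $h$.

Only finitely many totally positive units satisfy $\operatorname{Nm}((1+\varepsilon)/2)\le c$, since this inequality bounds all their conjugates. Choose a subgroup of finite index in the totally positive units that contains none of these except possibly 1. Let $\varepsilon_1,\varepsilon_2$ be a basis of it, and put
$$S=\{\varepsilon_1^i\varepsilon_2^j:0\le i,j<n\}.$$
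Its $n^2$ members are neighbors for $A^*$. The midpoint of any two has norm greater than $c$, and so is not a neighbor. All these points satisfy $\|h\|_\infty\le\rho$, for some $\rho=2^{O(n)}$ with $\rho\ge1$.

It remains to pass to a rational matrix. Below, $c_1,\dots,c_4$ are positive constants depending only on the field. Every matrix $A$ in a sufficiently small fixed neighborhood of $A^*$ has nonzero rows and satisfies $\max_ia^iz\ge c_1\|z\|_\infty$. Its rows therefore positively span $\mathbf R^3$. Moreover, if $z$ dominates a point $h$ with $\|h\|_\infty\le\rho$, then both $\|z\|_\infty$ and $\|h-z\|_\infty$ are at most $c_2\rho$.

A nonzero integer point with $\|x\|_\infty\le c_2\rho$ has $|\sigma_ix|\ge c_3\rho^{-2}$, because $|\operatorname{Nm}x|\ge1$. If the entries of $A$ are within $c_4\rho^{-3}$ of those of $A^*$, then $Ax$ and $A^*x$ have the same signs at all these points. Condition (1) depends only on the signs of $Az$ and $A(h-z)$. So $A$ and $A^*$ have the same neighbors with $\|h\|_\infty\le\rho$.

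Round $A^*$ to $O(n)$ binary places and clear the denominator. This gives such an integer matrix with entries of absolute value at most $2^{O(n)}$. Finally, take $n$ to be a sufficiently small constant multiple of $\phi$. $\square$

## 6 Conclusion

For a fixed number $m$ of rows, the worst-case number of pieces needed to describe the neighbors of an $m$ by three matrix is
$$\Theta(\phi)\quad\text{if }m=4\text{ or }5,\qquad\qquad\Theta(\phi^2)\quad\text{if }m\ge6.$$
For $m=4$ the description consists of 32 triangles, at most six further polygons, and $O(\phi)$ segments. The further polygons and the segments lie in seven parallel planes.

The proofs are constructive. Apart from linear algebra and polyhedral operations in fixed dimension, they use two kinds of computation. The first is mixed integer programming in a bounded number of variables, which is polynomial by Lenstra [1983]. It supplies the shortest vectors, the directions of least width, the covering lines, the levels and endpoints in Lemma 4, the bounds and supporting plane in Lemma 10, and the sets $Z$ in Lemma 14. The second is the computation of the planar integer hulls in Lemma 16, which is polynomial by Hartmann [1989]. Each piece comes from $A$ through a chain of $O(1)$ such steps, and each step multiplies bit sizes by at most a constant. For fixed $m$, the pieces therefore have bit size $O(\phi)$ and can be found in polynomial time.

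We have not tried to optimize the constants or their dependence on $m$.
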